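\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\key}[1]{\textbf{\textit{#1}}}

\title{Identifiability in Concept-based Models:\\ A Short Proof under the Exact Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Concept-based Model can fit its labels perfectly while its concepts and inference layer have the wrong meaning. The identifiability theorem of Bortolotti et al.\ states that if no deterministic model takes such a \key{joint reasoning shortcut}, then no model with an \key{extremal} inference layer does. We show that this statement is false as printed, and that the condition it needs is \key{unanimity}: when the layer is certain of a label, every concept vector in its input favors that label. Under unanimity we prove the theorem in two short paragraphs, from the fact that two bijections cannot differ at exactly one point. Unanimity is also necessary, so the result contains every valid version of the theorem obtained by restricting the inference layer. It holds for all architectures for which extremality was originally verified.
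\end{abstract}

\section{Introduction}

Concept-based Models (CBMs) classify an input in two stages: an extractor predicts discrete \key{concepts}, and an \key{inference layer} turns them into a label \cite{koh,dsl}. When only labels are observed, errors in one stage can be cancelled by errors in the other. Bortolotti et al.\ \cite{source} call the resulting optima \key{joint reasoning shortcuts} (JRSs).

Deterministic JRSs are finite in number and can be counted, whereas stochastic models form a continuum. It is therefore natural to ask whether excluding the former is enough. The main theorem of \cite{source} answers yes for inference layers that satisfy an inequality called extremality. Its proof uses a Kullback--Leibler lemma from \cite{notall}, a description and count of the deterministic optima, a convex decomposition, and a case analysis of hard and soft extractors.

We give a direct argument that needs none of these. Choose, for each ground-truth concept vector, any vector that the model predicts with positive probability. Every such choice is a deterministic optimum, and hence a bijection. Changing one value of a bijection destroys it, so there was only one choice.

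The hypothesis on the layer has to change, because \key{the printed theorem is false}. Extremality constrains only mixtures of two concept vectors, and a polynomial layer on three vectors refutes the statement (Example~\ref{ex:three}). We keep the other hypotheses and the conclusion, and replace extremality with a condition that is necessary and sufficient.

\textbf{Contributions}: We (i) give counterexamples to the printed statement (Section~\ref{sec:unanimity}), (ii) give a short proof of identifiability for exactly those layers for which it holds (Section~\ref{sec:analysis}), and (iii) show that the same proof applies when shortcuts are removed by mitigation strategies (Section~\ref{sec:mitigations}).

\section{Preliminaries}

The setting is that of \cite{source}. For a finite set $\mathcal{Q}$, let $\Delta_{\mathcal{Q}}$ be the set of distributions on $\mathcal{Q}$, and let $\delta_q$ be the point mass at $q$. A map into $\Delta_{\mathcal{Q}}$ is \emph{deterministic} if all its values are point masses, and we then identify it with a map into $\mathcal{Q}$. All maps are measurable.

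\textbf{Data}. Ground-truth and learned concept vectors range over the same finite set $\calG=\calC=\calG_1\times\dots\times\calG_k$, and labels over a finite set $\calY$. A vector $g$ is drawn from $p^*(G)$, whose support is $\calS\subseteq\calG$. An input $x\in\mathbb{R}^n$ is then drawn from $p^*(X\mid g)$, which is specified for all $g\in\calG$. The next two assumptions are in force throughout.

\begin{assumption}[Extrapolability]\label{as:concepts}
There is a map $f^*:\mathbb{R}^n\to\calG$ with $G=f^*(X)$ almost surely.
\end{assumption}

\begin{assumption}[Deterministic knowledge]\label{as:labels}
There is a map $\beta^*:\calG\to\calY$ with $Y=\beta^*(G)$.
\end{assumption}

\begin{example}[\texttt{MNIST-Add} \cite{dpl}]\label{ex:add}
The input shows two handwritten digits and the label is their sum. Here $\calS=\calG=\{0,\dots,9\}^2$ and $\beta^*(g)=g_1+g_2$.
\end{example}

\textbf{Concept-based Models}. A CBM consists of an arbitrary extractor $f:\mathbb{R}^n\to\Delta_\calC$ and an arbitrary inference layer $\omega:\Delta_\calC\to\Delta_\calY$. It entails the pair of maps
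\[
\alpha(g):=\mathbb{E}_{x\sim p^*(X\mid g)}[f(x)],\qquad \beta(c):=\omega(\delta_c).
\]
We write $\ell(c)$ for the most probable label under $\beta(c)$, breaking ties in a fixed way.

A CBM is \emph{optimal} if it maximizes $\mathbb{E}\log\omega(f(X))_Y$. The integrand is never positive, and the value $0$ is attained by $f(x)=\delta_{f^*(x)}$ and $\omega(p)=\sum_c p_c\,\delta_{\beta^*(c)}$. So a CBM is optimal exactly when
\begin{equation}\label{eq:opt}
\omega(f(x))=\delta_{\beta^*(g)}\qquad\text{for all $g\in\calS$ and $p^*(X\mid g)$-almost all $x$.}
\end{equation}

\subsection{Joint Reasoning Shortcuts}

\begin{definition}[Intended Semantics \cite{source}]
A \emph{relabeling} is a bijection $h:\calG\to\calC$ that permutes the $k$ coordinates and applies an invertible map to each. A pair is \emph{intended} if it equals $(h,\beta^*\circ h^{-1})$ for some relabeling $h$. A CBM has the \emph{intended semantics} if its pair $(\alpha,\beta)$ is intended.
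\end{definition}

A JRS is the pair of an optimal CBM that lacks the intended semantics. Call two maps $a:\calG\to\calC$ and $b:\calC\to\calY$ a \key{solution} if $b(a(g))=\beta^*(g)$ for all $g\in\calS$. The \emph{number of deterministic JRSs} in \cite{source} is the number of solutions minus the number of intended pairs. Every intended pair is a solution, so this number is zero exactly when \key{every solution is intended}.

\section{Identifiability in CBMs}

\subsection{Extremality and Unanimity}\label{sec:unanimity}

The Identifiability theorem of \cite{source} asserts that, if the number of deterministic JRSs is zero, every optimal CBM that satisfies the following assumption has the intended semantics.

\begin{assumption}[Extremality \cite{source}]\label{as:ext}
Whenever $\ell(c)\ne\ell(c')$ and $0<\lambda<1$,
\[
\max_y\,\omega\big(\lambda\delta_c+(1-\lambda)\delta_{c'}\big)_y<\max\Big\{\max_y\beta(c)_y,\ \max_y\beta(c')_y\Big\}.
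\]
\end{assumption}

This inequality concerns only edges of the simplex $\Delta_\calC$, and an extractor is free to use the interior.

\begin{example}[Extremality is not sufficient]\label{ex:three}
Let $k=1$, $\calS=\calG=\calY=\{1,2,3\}$, $X=G$ and $\beta^*=\mathrm{id}$. A solution satisfies $b\circ a=\mathrm{id}$, so $a$ is a permutation and $b=a^{-1}$. Thus there are no deterministic JRSs. Put $t(p):=27p_1p_2p_3$, which lies in $[0,1]$ by the AM--GM inequality, and define
\[
\omega(p):=(1-t(p))\,p+t(p)\,\delta_1,\qquad f(1):=(\tfrac13,\tfrac13,\tfrac13),\quad f(2):=\delta_2,\quad f(3):=\delta_3.
\]
On edges $\omega(p)=p$, so extremality reads $\max\{\lambda,1-\lambda\}<1$ and holds. The CBM is optimal, since $\omega(f(g))=\delta_g$ for each $g$. But $\alpha(1)$ is uniform, so the CBM lacks the intended semantics.
\end{example}

Extending the inequality to mixtures of more than two point masses does not repair the statement.

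\begin{example}\label{ex:two}
Take the same task on $\{1,2\}$, with $\omega(p):=(4p_1p_2,\,1-4p_1p_2)$, $f(1):=(\frac12,\frac12)$ and $f(2):=\delta_2$. This CBM is optimal. Its $\beta$ is constant, so extremality holds vacuously and the pair is not intended.
\end{example}

The argument in \cite{source} treats maps $\alpha$ that mix two deterministic maps, which misses Example~\ref{ex:three}. It also takes $\beta$ to be part of a solution, which misses Example~\ref{ex:two}. In both examples the layer is certain of a label that some concept vector in its input opposes. We rule out just this.

\begin{assumption}[Unanimity]\label{as:una}
If $\omega(p)=\delta_y$ for some $p\in\Delta_\calC$ and $y\in\beta^*(\calS)$, then $\ell(c)=y$ for every $c$ with $p_c>0$.
\end{assumption}

\subsection{Theoretical Analysis}\label{sec:analysis}

\begin{theorem}[Identifiability]\label{thm:main}
Under Assumptions~\ref{as:concepts} and~\ref{as:labels}, \textbf{if} the number of deterministic JRSs is zero, \textbf{then} every optimal CBM with a unanimous inference layer has the intended semantics.
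\end{theorem}

The complete proof is the two steps of Appendix~\ref{app:main}. Intuitively, unanimity lets us round the model to a solution in any way we like, and intended solutions are too rigid to allow more than one rounding. The condition on the layer cannot be weakened:

\begin{proposition}[Necessity]\label{prop:nec}
If $(f,\omega)$ is optimal and $\omega$ is not unanimous, then some optimal CBM $(f',\omega)$ with the same layer lacks the intended semantics.
\end{proposition}

Consider any property of layers that makes the theorem true, whether it supplements extremality or replaces it. By Proposition~\ref{prop:nec}, every optimal CBM with that property has a unanimous layer. Hence \key{every such version of the theorem is a special case of Theorem~\ref{thm:main}}. Unanimity is also easy to check:

\begin{proposition}\label{prop:models}
A layer $\omega$ is unanimous in each of the following cases:
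\begin{enumerate}
\item[(i)] it is linear, that is, $\omega(p)=\sum_c p_c\,\beta(c)$;
\item[(ii)] it ends in a softmax of finite scores over at least two labels;
\item[(iii)] it is extremal, and $\omega(\lambda p+(1-\lambda)q)_y\le\max\{\omega(p)_y,\omega(q)_y\}$ for all $p,q\in\Delta_\calC$, $y\in\calY$ and $\lambda\in[0,1]$.
\end{enumerate}
\end{proposition}

Cases (i) and (ii) include every layer for which extremality is verified in \cite{source}. Probabilistic logic models \cite{dpl} and Deep Symbolic Learning \cite{dsl} are written there in the form (i). Concept Bottleneck Models \cite{koh} fall under (ii) and, as noted there, never attain the optimum exactly. Case (iii) shows that the printed theorem becomes true once we also require that mixing never raises the probability of a label, which is the intuition offered for extremality in \cite{source}.

\section{Mitigation Strategies}\label{sec:mitigations}

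Without further constraints, few tasks are free of deterministic JRSs.

\begin{proposition}\label{prop:rare}
Suppose each concept takes at least two values. The number of deterministic JRSs is zero if and only if $k=1$, $\calS=\calG$ and $\beta^*$ is injective.
\end{proposition}

A proof of identifiability should therefore also work under the constraints used in \cite{source,notall} to lower the count. We state these for general pairs $(\alpha,\beta)$. On deterministic pairs they reduce to the constraints considered in those works.

\textbf{Supervised strategies}. \key{Concept supervision} requires $\alpha(g)$ to be supported on $\{c:c_i=g_i\}$ for prescribed pairs $(g,i)$. \key{Knowledge distillation} requires $\beta(c)=\delta_{\beta^*(c)}$ for prescribed vectors $c$. Prescribing all of them gives the case of fixed knowledge. Learning several tasks on the same data only enlarges $\calY$.

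\textbf{Unsupervised strategies}. \key{Reconstruction} requires the distributions $\alpha(g)$, $g\in\calS$, to have disjoint supports. \key{Object-wise processing} applies when $\calG=\calD^m$. It requires $\alpha(d_1,\dots,d_m)=\mu(d_1)\otimes\dots\otimes\mu(d_m)$ for some $\mu:\calD\to\Delta_\calD$, as happens when one network reads $m$ independently rendered objects.

Fix any combination of these constraints, and call a pair \emph{admissible} if it meets them.

\begin{corollary}\label{cor:mit}
If every admissible solution is intended, then every optimal CBM with a unanimous layer and an admissible pair has the intended semantics.
\end{corollary}

\begin{example}
In Example~\ref{ex:add} with object-wise processing, an admissible solution has $a=u\times u$ and $b(u(d),u(e))=d+e$. Setting $e=0$ shows that $u$ is injective. So $a$ is a relabeling, $b=\beta^*\circ a^{-1}$, and Corollary~\ref{cor:mit} applies.
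\end{example}

\section{Related Work}

\textbf{Reasoning shortcuts}. The framework used here, and the idea of reducing joint identifiability to a deterministic count, are due to Bortolotti et al.\ \cite{source}. For fixed knowledge, deterministic shortcuts were counted in \cite{notall} and analyzed as a constraint satisfaction problem by Takemura et al.\ \cite{takemura}, who cite the identifiability theorem as a complementary result. See \cite{survey} for a survey. We know of no other proof of the theorem and of no earlier counterexample.

\textbf{Stochastic and deterministic optima}. The closest precedent for our argument is \cite[Proposition~3(ii)]{notall}: for probabilistic logic with fixed deterministic knowledge, every optimum is a convex combination of deterministic optima. Van Krieken et al.\ \cite{krieken} study the supports of these mixtures, which they call confusion sets. Our rounding step is a form of the same idea, applied to a learned and possibly nonlinear layer. The rigidity step is akin to the classical fact that a stochastic matrix with a stochastic inverse is a permutation matrix. Our proofs invoke none of these results.

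\section{Conclusion}

For unanimous inference layers, the absence of deterministic JRSs implies the absence of all JRSs, because a bijection cannot be altered at a single point. Every other layer that can fit the data admits a JRS.

\textbf{Limitations}. We prove a corrected theorem, since the statement with extremality alone is false. Proposition~\ref{prop:nec} uses the unrestricted extractors of \cite{source}, and we do not claim necessity under the constraints of Section~\ref{sec:mitigations}. Like the original statement, our results concern exact optima and deterministic ground truth.

\begin{thebibliography}{9}

\bibitem{source} S.~Bortolotti, E.~Marconato, P.~Morettin, A.~Passerini, and S.~Teso. Shortcuts and identifiability in concept-based models from a neuro-symbolic lens. \emph{NeurIPS}, 2025. arXiv:2502.11245.

\bibitem{dsl} A.~Daniele, T.~Campari, S.~Malhotra, and L.~Serafini. Deep symbolic learning: Discovering symbols and rules from perceptions. \emph{IJCAI}, 2023.

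\bibitem{koh} P.~W. Koh, T.~Nguyen, Y.~S. Tang, S.~Mussmann, E.~Pierson, B.~Kim, and P.~Liang. Concept bottleneck models. \emph{ICML}, 2020.

\bibitem{dpl} R.~Manhaeve, S.~Duman\v{c}i\'{c}, A.~Kimmig, T.~Demeester, and L.~De~Raedt. DeepProbLog: Neural probabilistic logic programming. \emph{NeurIPS}, 2018.

\bibitem{survey} E.~Marconato, S.~Bortolotti, E.~van Krieken, P.~Morettin, E.~Umili, A.~Vergari, E.~Tsamoura, A.~Passerini, and S.~Teso. Symbol grounding in neuro-symbolic AI: A gentle introduction to reasoning shortcuts. arXiv:2510.14538, 2025.

\bibitem{notall} E.~Marconato, S.~Teso, A.~Vergari, and A.~Passerini. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. \emph{NeurIPS}, 2023. arXiv:2305.19951.

\bibitem{takemura} A.~Takemura, K.~Inoue, and M.~Nishino. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. \emph{KR}, 2026. arXiv:2604.23377.

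\bibitem{krieken} E.~van Krieken, P.~Minervini, E.~Ponti, and A.~Vergari. Neurosymbolic reasoning shortcuts under the independence assumption. arXiv:2507.11357, 2025.

\end{thebibliography}

\appendix

\section{Theoretical Material}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
A \emph{selection} of $\alpha$ is a map $a:\calG\to\calC$ with $\alpha(g)_{a(g)}>0$ for all $g$. Selections of $\beta$ are defined likewise. By hypothesis every solution $(a,b)$ is intended, so it has $a$ bijective and $b=\beta^*\circ a^{-1}$.

\textbf{Step} (i): \emph{the concepts}. Let $a$ be any selection of $\alpha$, and let $g\in\calS$. The inputs with $f(x)_{a(g)}>0$ have positive probability given $g$, so one of them satisfies \eqref{eq:opt}. Unanimity then gives $\ell(a(g))=\beta^*(g)$. Thus $(a,\ell)$ is a solution, and $a$ is a bijection. If some $\alpha(g)$, $g\in\calG$, had two points in its support, there would be two selections that differ only at $g$. Two bijections cannot differ at exactly one point. Hence $\alpha=a$ is deterministic.

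\textbf{Step} (ii): \emph{the inference layer}. Given $g\in\calS$, the quantity $f(x)_{a(g)}\le 1$ has mean $1$, so $f(x)=\delta_{a(g)}$ almost surely. Now \eqref{eq:opt} reads $\beta(a(g))=\delta_{\beta^*(g)}$. For every selection $b$ of $\beta$, the pair $(a,b)$ is therefore a solution, and $b=\beta^*\circ a^{-1}$. So $\beta$ has a single selection, and $(\alpha,\beta)=(a,b)$ is intended.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nec}}

\begin{proof}
Let $p$ violate unanimity, with $\omega(p)=\delta_{\beta^*(g)}$ and $g\in\calS$. Then $p$ is not a point mass, because $\omega(\delta_c)=\delta_y$ implies $\ell(c)=y$. Set $f'(x):=p$ if $f^*(x)=g$, and $f'(x):=f(x)$ otherwise. By Assumption~\ref{as:concepts}, the CBM $(f',\omega)$ satisfies \eqref{eq:opt} and entails $\alpha'(g)=p$. It is thus optimal, and $\alpha'$ is not a relabeling.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rare} and Corollary~\ref{cor:mit}}

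\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Suppose $g\ne g'$, and either $g\notin\calS$ or $\beta^*(g)=\beta^*(g')$. Let $a$ send $g$ to $g'$ and fix everything else. Then $(a,\beta^*)$ is a solution and $a$ is not a bijection.

Suppose $k\ge2$. Take $g'$ and $g''$ that differ from $g$ exactly in the first and in the second coordinate, respectively, and let $\tau$ exchange $g$ and $g'$. Then $(\tau,\beta^*\circ\tau)$ is a solution. It is not intended, since relabelings preserve Hamming distance and $\tau$ changes the distance between $g$ and $g''$ from $1$ to $2$.

Conversely, if $\calS=\calG$ and $\beta^*$ is injective, every solution has $a$ bijective and $b=\beta^*\circ a^{-1}$. For $k=1$, every bijection is a relabeling.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mit}]
Concept supervision, distillation and reconstruction pass from $(\alpha,\beta)$ to every pair of selections. Appendix~\ref{app:main} applies its hypothesis only to such pairs, as $\ell$ is a selection of $\beta$. So for these constraints the proof is unchanged.

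With object-wise processing, run Step (i) on the selections $a=u\times\dots\times u$, where $u$ is a selection of $\mu$. Each $(a,\ell)$ is an admissible solution, so $a$ is a bijection, and so is $u$. Two such maps $u$ cannot differ at exactly one point, so $\mu$ and $\alpha$ are deterministic. Step (ii) is unchanged.
\end{proof}

\section{Models that satisfy Assumption~\ref{as:una}}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
(i) If $\sum_c p_c\,\beta(c)_y=1$, then $\beta(c)_y=1$ whenever $p_c>0$.

(ii) Such a layer never outputs a point mass.

(iii) Fix $p$, $y$ and $c$ with $\lambda:=p_c>0$ and $\ell(c)\ne y$. We must show that $p$ lies in $U:=\{q:\omega(q)_y<1\}$. By the assumed inequality $U$ is convex, and it contains $\delta_{c'}$ whenever $\ell(c')\ne y$. This settles the case $\lambda=1$. Otherwise,
\[
p=\sum_{c'\ne c}\frac{p_{c'}}{1-\lambda}\,\big[\lambda\delta_c+(1-\lambda)\delta_{c'}\big].
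\]
Each bracket lies in $U$: by extremality if $\ell(c')=y$, and by convexity if not. The weights sum to one, so $p\in U$.
\end{proof}

\end{document}
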